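# Uncomputability of the Zero-Error Capacity and the Joint Source-Channel Error Exponent for Hidden Markovian Additive Noise with Known Initial State

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider additive channels whose noise comes from an ergodic unifilar finite-state source with rational probabilities. The decoder knows the initial state but does not observe later states. We show that no algorithm approximates the zero-error capacity of these channels within any fixed number of bits, when the alphabet is part of the input. Further, fix any ergodic Markovian source with at least two states. No algorithm can tell, from the channel and the coding rate, whether the minimum error probability of joint source-channel coding is eventually zero or stays above an explicit exponential. Hence computable bounds cannot be tight in the large deviation regime at all rates for this class. The proof is a reduction from the undecidability of subgroup tests.

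**Index Terms.** Hidden Markov chain, joint source-channel coding, large deviation, zero-error capacity, computability

## I. Introduction

The optimal error probability of a communication system is rarely known exactly, so it is studied through upper and lower bounds. Yaguchi and Hayashi [1] ask two things of such bounds: they should be asymptotically tight, and they should be easy to compute. For a Markovian source and Markovian additive noise, their bounds meet both requirements in the large deviation regime, provided that the coding rate is above a critical rate. Their work builds on Csiszár's memoryless result [2] and on the Markovian analyses in [3], [4].

Two restrictions remain in this line of work. The rate must not be too low, and the noise must have no hidden state. This paper shows that they cannot both be removed. With a hidden state and an unrestricted rate, tightness is incompatible with computability, however much running time is allowed.

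The obstruction is the zero-error capacity [5], which marks the rate where the exponent becomes infinite. For a memoryless channel, it is the Shannon capacity of a graph. Alon and Lubetzky [6] asked whether its threshold problem is decidable, and to our knowledge even its computability is open. Zero-error coding with memory was studied in [7]. For finite-state additive noise, Saberi, Farokhi and Nair [8] obtained a formula with feedback and bounds without feedback.

Several negative results are known for related quantities. Elkouss and Pérez-García [9] showed that the ordinary capacity of finite-state channels cannot be approximated. In their construction the input drives a probabilistic automaton. This method does not apply here, because our state ignores the input and zero-error coding ignores the values of the probabilities. Boche and Deppe [10] treat zero-error capacity with computable real probabilities, where one cannot even decide which probabilities vanish. In our setting they are given exactly.

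Li [11] and Kühne and Yashfe [12] proved undecidability for network coding and entropic problems. The idea of expressing group relations by functional dependencies comes from that line of work. The recent preprints [13], [14] prove uncomputability for Gaussian networks and quantum channels. We use none of their results, and we claim no priority for turning an undecidable gap problem into a capacity gap.

Our contribution consists of the following two points. Both concern ergodic unifilar noise whose initial state is known to the decoder.

1. The zero-error capacity cannot be approximated within any additive constant when the alphabet may grow. For binary noise that is irreducible but possibly periodic, it cannot be computed to a prescribed precision.
2. For every ergodic Markovian source with at least two states, the joint source-channel exponent is uncomputable. Moreover, every effective converse method fails to give any finite bound on some instance whose exponent is finite.

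We do not settle non-hidden noise or an unknown initial state. Section VI explains both restrictions. Table I compares the results.

**Table I. Comparison of results**

| | Model | Quantity | Conclusion |
|---|---|---|---|
| [1], [3] | Markovian additive noise | Exponent above the critical rate | Explicit |
| [8] | Finite-state additive noise | Zero-error feedback capacity | Explicit |
| [9] | Input-driven state | Ordinary capacity | Uncomputable |
| This paper | Unifilar additive noise, known initial state | Zero-error capacity and exponent | Uncomputable |

The only deep result that we use is the undecidability of subgroup tests, due to Bowen, Chapman, Lubotzky and Vidick [15] and Bowen, Chapman and Vidick [16]. It builds on MIP\*=RE [17].

Section II recalls this result and proves a rigidity lemma on the Hamming cube. Section III turns a test into a coding problem with functional dependencies. Section IV expresses that problem by a finite automaton that reads differences of codewords. Section V realizes the automaton by additive noise and gives the main theorems. Logarithms are to base 2.

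## II. Tests and Approximate Isometries

### A. Subgroup tests and signed tests

Let $F(\Sigma)$ be the free group on a finite set $\Sigma$. Turing machines are run on the empty input.

**Proposition 1** ([15], [16]). *There is an algorithm that maps a Turing machine $T$ to a finite set $\Sigma$, a finite set $K\subset F(\Sigma)$, a family $\mathcal D$ of subsets of $K$, and a rational $\lambda>0$, with the following properties.*

1. *If $T$ halts, then $F(\Sigma)$ has an action on a nonempty finite set in which every point $p$ satisfies $K\cap\mathrm{Stab}(p)\in\mathcal D$.*
2. *Otherwise, in every action on a nonempty finite set, at least a fraction $\lambda$ of the points violate this condition.*

This is the reduction from halting to tailored games in [16], followed by the reduction from tailored games to subgroup tests in [15]. The latter has perfect completeness and an explicit loss in soundness. A test in [15] is a distribution on finitely many challenges. We have merged them into the single requirement that all be passed.

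It is convenient to have only equality conditions. Let $B_n$ be the group of $n\times n$ signed permutation matrices. A *label* is a finite subset of $F(\Sigma)\times\{\pm1\}$. A *signed test* consists of $\Sigma$ and a finite set $\mathcal L$ of labels. Given a homomorphism $w\mapsto g_w$ from $F(\Sigma)$ to $B_n$, position $j$ *passes* if some $\ell\in\mathcal L$ satisfies
$$
(g_w)_{jj}=\epsilon\quad\text{for all }(w,\epsilon)\in\ell. \tag{1}
$$

**Lemma 1.** *From $T$, one can compute a signed test and a rational $\lambda>0$ with the following properties. If $T$ halts, all positions pass for some homomorphism to some $B_n$. Otherwise, at least a fraction $\lambda$ of the positions fail for every such homomorphism.*

*Proof.* Take the data of Proposition 1 and add generators $c_1,\dots,c_{2|K|+1}$. For each $D\in\mathcal D$ and each $i$, introduce the label
$$
\{(w,1):w\in D\}\ \cup\ \{(c_i,1)\}\ \cup\ \{(w^{-1}c_iw,-1):w\in K\setminus D\}.
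$$

Suppose that $T$ halts, and represent the action in Proposition 1 by permutation matrices. Join $p$ to $wp$ whenever $w\in K$ and $wp\ne p$. This graph has degree at most $2|K|$, so it has a proper coloring with $2|K|+1$ colors. Let $g_{c_i}$ be diagonal, with entry $1$ on color $i$ and $-1$ elsewhere. Then every position passes.

Conversely, any homomorphism to $B_n$ gives an action on the $2n$ vectors $\pm e_j$. Suppose that $j$ passes with the label given by $(D,i)$. Then every $w\in D$ fixes $e_j$. No $w\in K\setminus D$ fixes $e_j$, since otherwise $w^{-1}c_iw$ would fix it too. Hence both $\pm e_j$ satisfy the condition of Proposition 1, which gives the second claim. ∎

### B. Approximate isometries of the cube

Let $d$ be the Hamming distance on $\{\pm1\}^n$ divided by $n$, and let $Z$ be uniform on $\{\pm1\}^n$.

**Proposition 2** (Friedgut, Kalai and Naor [18]). *There is an absolute integer constant $c_0$ with the following property. If $f:\{\pm1\}^n\to\{\pm1\}$ satisfies $\sum_i(\mathrm E[f(Z)Z_i])^2=1-\beta$, then $\Pr\{f(Z)\ne\epsilon Z_i\}\le c_0\beta$ for some index $i$ and sign $\epsilon$.*

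We also use the following standard form of concentration.

**Lemma 2.** *Let $\varphi$ be $L$-Lipschitz for $d$, and let $|\Omega|\ge2^{(1-\delta)n}$. Then the average $\mathrm E_\Omega\varphi$ of $\varphi$ over $\Omega$ satisfies $|\mathrm E_\Omega\varphi-\mathrm E\varphi(Z)|\le L\sqrt\delta$.*

*Proof.* The bounded differences inequality [19] gives $\mathrm E e^{\theta(\varphi-\mathrm E\varphi)}\le e^{\theta^2L^2/(8n)}$ for real $\theta$. Restricting to $\Omega$ and applying Jensen's inequality, we get
$$
\theta(\mathrm E_\Omega\varphi-\mathrm E\varphi)\le\delta n\ln2+\frac{\theta^2L^2}{8n}.
$$
Optimizing over $\theta$ gives the bound $L\sqrt{\delta(\ln2)/2}$. ∎

The next lemma says that an approximate isometry is close to a signed permutation, even when it is defined only on an exponentially small part of the cube. Put $c_*:=7+144c_0$.

**Lemma 3.** *Let $0<\delta\le1$, and let $\mathcal R$ be a set of pairs of points of $\{\pm1\}^n$ such that*
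$$
|d(p,q)-d(p',q')|\le\delta\quad\text{for all }(p,p'),(q,q')\in\mathcal R. \tag{2}
$$
*Call a subset of $\mathcal R$ large if it has at least $2^{(1-\delta)n}$ elements and their first components are distinct. Assume that a large subset exists. Then there is $g\in B_n$ such that the average of $d(gp,p')$ over every large subset is at most $c_*\sqrt\delta$.*

*Proof.* Put $\eta:=\sqrt\delta$. For each point $z$, choose $(P(z),\Phi(z))\in\mathcal R$ minimizing $d(z,P(z))$. This distance is 1-Lipschitz and vanishes on at least $2^{(1-\delta)n}$ points. By Lemma 2, $\mathrm E\,d(Z,P(Z))\le\eta$. Thus, for every coupling of two uniform points $Z$ and $Z'$,
$$
|\mathrm E\,d(\Phi(Z),\Phi(Z'))-\mathrm E\,d(Z,Z')|\le2\eta+\delta\le3\eta. \tag{3}
$$

Let $\omega_i$ be the Fourier weight of degree $i$, averaged over the $n$ coordinate functions of $\Phi$. Then $\sum_i\omega_i=1$. Take the pairs $(Z_j,Z'_j)$ independent with correlation $\rho$. Then (3) becomes
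$$
\Big|\sum_i\omega_i\rho^i-\rho\Big|\le6\eta.
$$
The choice $\rho=0$ gives $\omega_0\le6\eta$. The choice $\rho=1/2$ gives
$$
\tfrac12-6\eta\le\omega_0+\tfrac12\omega_1+\tfrac14(1-\omega_1).
$$
Hence $\omega_1\ge1-48\eta$. Applying Proposition 2 to each coordinate, we obtain a map $\Psi(z)_j=\epsilon_jz_{i(j)}$ with
$$
\mathrm E\,d(\Phi(Z),\Psi(Z))\le48c_0\eta.
$$

Let $J$ be the complement of the range of $i(\cdot)$, and obtain $Z'$ from $Z$ by negating the coordinates in $J$. Since $\Psi(Z')=\Psi(Z)$, (3) gives $|J|/n\le(3+96c_0)\eta$. By changing $i(\cdot)$ at $|J|$ indices, we make it a bijection. The resulting $g\in B_n$ satisfies
$$
\mathrm E\,d(\Phi(Z),gZ)\le(3+144c_0)\eta.
$$

Finally, define
$$
\varphi(z):=\min_{(q,q')\in\mathcal R}\,[\,d(z,q)+d(gz,q')\,].
$$
This function is 2-Lipschitz, and $\mathrm E\varphi(Z)\le(4+144c_0)\eta$. By (2), every $(p,p')\in\mathcal R$ satisfies $d(gp,p')\le\varphi(p)+\delta$. Averaging over a large subset and applying Lemma 2 proves the claim. ∎

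## III. Codes with Functional Dependencies

### A. Problem formulation

Let $\mathcal A$ be a finite alphabet. Functions on $\mathcal A$ are applied to words letter by letter. Two words $a,a'\in\mathcal A^n$ satisfy the *dependency* $f\to f'$ if
$$
f(a)=f(a')\quad\Longrightarrow\quad f'(a)=f'(a').
$$
Both equalities concern the whole word. Given a finite list of dependencies, a set of words is *consistent* if every pair satisfies all of them. Let $\alpha(n)$ be the maximum size of a consistent subset of $\mathcal A^n$. Products of consistent sets are consistent, so $\alpha(n+n')\ge\alpha(n)\alpha(n')$.

Now take the signed test $(\Sigma,\mathcal L)$ of Lemma 1. Choose a finite set $V$ of reduced words that contains the identity $1$, the generators, and all words occurring in labels, and that is closed under deleting the first letter. For $s\in\Sigma$, a pair $(u,v)\in V^2$ is an *$s$-link* if $v=su$ in $F(\Sigma)$.

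A letter of $\mathcal A$ is a tuple
$$
\big(\ell,\ x,\ (y_s)_{s\in\Sigma},\ (m_w)_{w\in V}\big).
$$
Here $\ell\in\mathcal L$, the entries $x$ and $y_s$ are functions from $\{\pm1\}$ to $\{0,1\}$, and $m_w\in\{\pm1\}$. We admit only tuples that satisfy
$$
m_w=\epsilon\,m_1\quad\text{for all }(w,\epsilon)\in\ell. \tag{4}
$$
The *key* of a letter is $U:=(x,m_1)$, which lies in a set of size 8. We impose the following dependencies.

- **(D1)** $U\to\mathrm{id}$, and $\mathrm{const}\to\ell$.
- **(D2)** $x\to y_s$ and $y_s\to x$ for every $s\in\Sigma$.
- **(D3)** $m_1\to m_w$ and $m_w\to m_1$ for every $w\in V$.
- **(D4)** $(m_1,\,x(\epsilon m_u))\to y_s(\epsilon m_v)$ for every $s$, every $s$-link $(u,v)$, and both signs $\epsilon$.

For a word of length $n$, we write $X$, $Y_s$ and $M_w$ for the corresponding sequences. We regard $X$ and $Y_s$ as bit assignments on the $2n$ points $\pm e_j$. A *mask* $p\in\{\pm1\}^n$ selects the $n$ points
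$$
\Gamma(p):=\{p_je_j:1\le j\le n\}.
$$
Condition (D4) says that, given $M_1$, the bits of $X$ on $\Gamma(\epsilon M_u)$ determine the bits of $Y_s$ on $\Gamma(\epsilon M_v)$.

### B. Direct part

**Lemma 4.** *If $T$ halts, then $\alpha(n)=8^n$ for some $n\ge1$.*

*Proof.* By (D1), $\alpha(n)\le8^n$. Take a homomorphism $g$ for which all positions pass, and fix a label satisfying (1) at each position. For arbitrary $X$ and $M_1$, put
$$
M_w:=g_wM_1,\qquad Y_s:=X\circ g_s^{-1}.
$$
Then (1) implies (4), and (D1)–(D3) are clear. For an $s$-link, we have $\Gamma(\epsilon M_v)=g_s\Gamma(\epsilon M_u)$, which gives (D4). ∎

### C. Converse part

Choose an integer $t\ge2$ such that
$$
4(c_*+2)|V|^2\sqrt{2/t}<\lambda, \tag{5}
$$
and put $\gamma:=1/t^2$. This number is computable from $T$.

**Lemma 5.** *If $T$ does not halt, then $\alpha(n)\le2^{(3-\gamma)n}$ for every $n$.*

*Proof.* Suppose that a larger consistent set exists. By taking powers, we may assume $n\ge t$. Put $\delta:=2/t$.

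By (D1), all words in the set have the same labels $\ell_1,\dots,\ell_n$, and each word is determined by $(X,M_1)$. So the set is a bipartite graph of density at least $2^{-n/t^2}$ between the $4^n$ values of $X$ and the $2^n$ masks. By (D2) and (D3), $Y_s$ is an injective function of $X$, and $M_w$ is an injective function of $M_1$.

*Step 1: a large set of masks with many common neighbors.* We use dependent random choice [20]. Choose $t$ values of $X$ independently and uniformly, and consider their common neighborhood. By Jensen's inequality, its expected size is at least $2^{n-n/t}$.

Call a pair of masks, possibly equal, *bad* if it has fewer than $2^{(2-\delta)n}$ common neighbors. A bad pair lies in the chosen neighborhood with probability at most $2^{-\delta nt}=4^{-n}$. So the expected number of bad pairs there is at most 1. Delete one mask from each of them. For some choice, we obtain a set $\Omega$ without bad pairs and with
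$$
|\Omega|\ge2^{n-n/t}-1\ge2^{(1-\delta)n}.
$$

*Step 2: each generator gives an approximate isometry.* For $s\in\Sigma$, define
$$
\mathcal R_s:=\{(\epsilon M_u,\epsilon M_v):\ M_1\in\Omega,\ (u,v)\text{ an }s\text{-link},\ \epsilon=\pm1\}.
$$
Take $(p,p'),(q,q')\in\mathcal R_s$. Let $X$ range over the common neighbors of the two elements of $\Omega$ that produce these pairs.

By (D4), the restriction of $X$ to $\Gamma(p)\cup\Gamma(q)$ determines the restriction of $Y_s$ to $\Gamma(p')\cup\Gamma(q')$. The first set has $n(1+d(p,q))$ points. The complement of the second has $n(1-d(p',q'))$ points. Since $X\mapsto Y_s$ is injective, counting the possible $Y_s$ gives
$$
2^{(2-\delta)n}\le2^{n(1+d(p,q))}\,2^{n(1-d(p',q'))}.
$$
That is, $d(p',q')\le d(p,q)+\delta$. Replacing $(q,q')$ by $(-q,-q')$ gives $d(p,q)\le d(p',q')+\delta$. Hence $\mathcal R_s$ satisfies (2).

*Step 3: a homomorphism that nearly passes the test.* For each $s$-link, including $(1,s)$, the pairs $(M_u,M_v)$ with $M_1\in\Omega$ form a large subset of $\mathcal R_s$. Lemma 3 gives $g_s\in B_n$ such that
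$$
\mathrm E_\Omega\,d(g_sM_u,M_v)\le c_*\sqrt\delta
$$
for every $s$-link. Extend $s\mapsto g_s$ to a homomorphism. Each $w\in V$ is joined to the identity by at most $|V|$ links, traversed in either direction. Since signed permutations are isometries,
$$
\mathrm E_\Omega\,d(g_wM_1,M_w)\le|V|c_*\sqrt\delta. \tag{6}
$$

For $w\in V$ and a sign $\epsilon$, let
$$
\psi(z):=\frac1n\,\#\{j:\ (w,\epsilon)\in\ell_j,\ (g_wz)_j\ne\epsilon z_j\}.
$$
This function is 2-Lipschitz. By (4), (6) and Lemma 2,
$$
\mathrm E\psi(Z)\le(|V|c_*+2)\sqrt\delta.
$$
If $(g_w)_{jj}\ne\epsilon$, then $(g_wZ)_j\ne\epsilon Z_j$ with probability at least $1/2$. Summing over the $2|V|$ pairs $(w,\epsilon)$, we find that the fraction of failing positions is at most
$$
4|V|(|V|c_*+2)\sqrt\delta.
$$
By (5), this is less than $\lambda$, which contradicts Lemma 1. ∎

## IV. Codes Separated by an Automaton

### A. Problem formulation

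Let $G$ be a finite vector space over $\mathbb F_2$. A *separating automaton* on $G$ consists of a finite state set $Q$, an initial state $q_0$, and a transition map $\tau:Q\times G\to Q$ with $\tau(q_0,0)=q_0$. It has two absorbing states, $\top$ and $\bot$, different from $q_0$.

Two words $x,x'\in G^n$ are *separated* if the automaton ends in $\top$ after reading $x-x'$. Let $N_Q(n)$ be the maximum size of a pairwise separated subset of $G^n$.

A dependency can be judged only at the end of a block, and the automaton does not know the block length. We therefore let the encoder request a judgment by sending check letters. These letters also carry fresh information. An encoder that hides a violation from the check must give up that information.

Fix an integer $\nu\ge1$. The *data letters* are the elements of $\mathcal A^\nu$. They inherit the dependencies of Section III, and their key lies in a set $\mathcal U$ of size $2^{3\nu}$. The *check letters* are the elements of $\mathcal U\times\{0,1\}^\nu$. The second component of a check letter is called its *free part*.

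Let $\mathcal B$ be the disjoint union of the two kinds of letters. Put $G:=\mathbb F_2^{\mathcal B}$, and identify each letter with its unit vector. Thus the difference of two distinct letters determines the unordered pair.

A non-absorbing state $q$ is a set of functions occurring in (D1)–(D4). It records which functions have differed so far, and $q_0:=\emptyset$. Call $q$ *consistent* if $f'\in q$ implies $f\in q$ for every dependency $f\to f'$. The transitions from $q$ are as follows.

- On $0$, stay in $q$.
- On the difference of distinct data letters, add to $q$ the functions on which they differ.
- On the difference of distinct check letters, go to $\top$ in either of the following cases, and to $\bot$ otherwise:
  - (i) $q=\emptyset$ and the free parts differ;
  - (ii) $q\ne\emptyset$ and $q$ is consistent.
- On any other vector, go to $\bot$.

Since $\mathrm{id}$ occurs in (D1), we have $q=\emptyset$ exactly when the two words have agreed so far.

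### B. Direct part

**Lemma 6.** *If $T$ halts, there is $n_0\ge1$ such that $N_Q(n)\ge2^{2\nu n_0\lfloor n/n_0\rfloor}$ for every $n$.*

*Proof.* By Lemma 4 and taking powers, for some $l$ there is a consistent set of $2^{3\nu l}$ words of $l$ data letters. For each such word $(a_1,\dots,a_l)$ and arbitrary $b_i\in\{0,1\}^\nu$, form the block
$$
a_1,\dots,a_l,\ (U(a_1),b_1),\dots,(U(a_l),b_l).
$$
There are $2^{4\nu l}$ blocks, each of length $n_0:=2l$.

If two blocks have different data, then their keys differ. So they differ at a check letter, and case (ii) applies at the first such letter. If two distinct blocks have the same data, case (i) applies. Concatenations of blocks are separated within the first block where they differ. The remaining positions are filled with a constant. ∎

### C. Converse part

First, we show that symbols of $G$ other than letters are of little use.

**Lemma 7.** *There is a pairwise separated subset of $\mathcal B^n$ of size at least $(3/4)^nN_Q(n)$.*

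*Proof.* We modify an optimal set one position at a time. Suppose that the first $j-1$ symbols of every word are letters. Group the words by these letters, regarding all data letters as equal. Words in different groups have already driven the automaton to an absorbing state, which must be $\top$. Words in the same group have not reached an absorbing state. Hence distinct $j$-th symbols within a group differ by a vector of weight two.

Translate the $j$-th symbols of one group so that one of them is $0$. The supports of the others are pairwise intersecting two-element sets. They either share an element or form a triangle. In the first case, the symbols form a translate of a set of unit vectors. In the second case, there are exactly four symbols. We then discard the words with the least frequent one, and the remaining three symbols fall under the first case.

Now add a constant to the $j$-th symbols of each group so that they become letters. This preserves separation, and we have kept at least three quarters of the words. ∎

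**Lemma 8.** *If $T$ does not halt, then for every $n$,*
$$
\log N_Q(n)\le\Big(2-\frac{\gamma}{24}\Big)\nu n+2n.
$$

*Proof.* Let $S\subset\mathcal B^n$ be given by Lemma 7. For $x\in S$, classify each position $j$ as follows.

- It is a *data position* if $x_j$ is a data letter.
- It is *branching* if $x_j$ is a check letter and some word of $S$ first differs from $x$ at $j$.
- It is *idle* otherwise.

Let $S_0$ consist of the words with the most frequent pattern of these three types. Then $|S_0|\ge4^{-n}N_Q(n)$. Let $n_d$, $n_b$ and $n_i$ count the three types in this pattern. We claim that $\sigma:=\nu^{-1}\log|S_0|$ satisfies
$$
\sigma\le3n_d+n_b, \tag{7}
$$
$$
\sigma\le4n_b+4n_i, \tag{8}
$$
$$
\sigma\le(3-\gamma)n_d+n_b+4n_i. \tag{9}
$$

Consider two distinct words of $S_0$. If they are separated by case (i), their free parts differ at a branching position. If they are separated by case (ii), then (D1) shows that their keys differ at a data position. This proves (7). In both cases they differ at a check letter, which proves (8).

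To prove (9), fix the letters at all idle positions in the most frequent way. This leaves a set $S_1\subset S_0$ with $|S_1|\ge2^{-4\nu n_i}|S_0|$. Let $j_1<\dots<j_{n_b}$ be the branching positions, and put $j_0:=0$. Let $l_h$ be the number of data positions between $j_{h-1}$ and $j_h$.

Suppose that $x,x'\in S_1$ agree up to $j_{h-1}$ and have different data between $j_{h-1}$ and $j_h$. Since $j_h$ is branching for $x$, some $x''\in S$, possibly $x$ itself, agrees with $x$ before $j_h$ and differs from $x'$ at $j_h$. The pair $x',x''$ first reaches an absorbing state at $j_h$, and that state must be $\top$. So case (ii) holds. This means that the data of $x$ and $x'$ in this interval satisfy all dependencies.

Thus, given the letters up to $j_{h-1}$, the possible data in the next interval form a consistent set. By Lemma 5, there are at most
$$
\alpha(\nu l_h)\le2^{(3-\gamma)\nu l_h}
$$
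choices. Given all letters before $j_h$, case (i) leaves at most $2^\nu$ choices at $j_h$. Finally, words of $S_1$ that agree up to the last branching position agree at all check letters, so they are equal. Multiplying these bounds proves (9).

Add (7), (8) and (9) with the respective weights
$$
\frac7{12}+\frac\gamma{72},\qquad\frac13-\frac\gamma{72},\qquad\frac1{12},
$$
whose sum is 1. The coefficients of $n_d$ and $n_b$ both become $2-\gamma/24$, and that of $n_i$ is at most $5/3$. Hence $\sigma\le(2-\gamma/24)n$. ∎

## V. $n$-fold Hidden Markovian Additive Channel

### A. Formulation

Let $\mathcal X$ be a finite abelian group. A *unifilar noise model* $W_c$ has a finite state set and a fixed initial state. In state $s$, it emits $z\in\mathcal X$ with a rational probability $W_c(z|s)$ and moves to a state determined by $(s,z)$. It is *ergodic* if the state chain is irreducible and aperiodic.

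The channel maps $x^n$ to $x^n+z^n$, where the noise is independent of the input. There is no feedback, and the states after the initial one are not observed.

Two inputs are *confusable* if some output has positive probability under both. Let $N(n|W_c)$ be the maximum size of a pairwise non-confusable subset of $\mathcal X^n$. This quantity is nondecreasing in $n$. The zero-error capacity is
$$
C_0(W_c):=\limsup_{n\to\infty}\frac1n\log N(n|W_c).
$$

For a Markovian source $W_s$, let $\mathrm P_{\mathrm j}(k,n)$ be the minimum average error probability for sending $k$ source symbols with $n$ channel uses. The exponent at rate $r$ is
$$
E(r):=\limsup_{n\to\infty}-\frac1n\log\mathrm P_{\mathrm j}(\lfloor rn\rfloor,n)\in[0,\infty].
$$

### B. Realization of an automaton by noise

**Lemma 9.** *From a separating automaton on $G$, one can compute an ergodic unifilar noise model $W_c$ on a finite vector space over $\mathbb F_2$ such that $N(n|W_c)=N_Q(n)$ for every $n$.*

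*Proof.* Introduce the set of tags
$$
\Lambda:=(\{\mathrm{both},\mathrm{left}\}\times G)\cup\{\mathrm{right},\mathrm{exit}_L,\mathrm{exit}_R\}.
$$
We choose a nonzero finite vector space $H$ over $\mathbb F_2$ and tag its elements so that the following holds. For every $u\ne0$, every ordered pair of tags occurs at some $(h,h+u)$. A uniformly random tagging fails with probability at most
$$
|H||\Lambda|^2(1-|\Lambda|^{-2})^{|H|/2}.
$$
This is less than 1 for large $H$, so a suitable tagging can be found by exhaustive search.

Put $\mathcal X:=G\times H$. The states are $I$, $R$, and $L_q$ for $q\in Q\setminus\{\top\}$. The initial state is $I$. Table II lists the available symbols and next states for each $h\in H$. Entries leading to $L_\top$ are omitted.

**Table II. Noise symbols and next states**

| Tag of $h$ | From $I$ | From $L_q$ | From $R$ |
|---|---|---|---|
| $(\mathrm{both},0)$ | $(0,h)\to I$ | $(0,h)\to L_{\tau(q,0)}$ | $(0,h)\to R$ |
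| $(\mathrm{both},v)$, $v\ne0$ | $(v,h)\to L_{\tau(q_0,v)}$ and $(0,h)\to R$ | $(v,h)\to L_{\tau(q,v)}$ | $(0,h)\to R$ |
| $(\mathrm{left},v)$ | $(v,h)\to L_\bot$ | $(v,h)\to L_\bot$ | none |
| $\mathrm{right}$ | $(0,h)\to R$ | none | $(0,h)\to R$ |
| $\mathrm{exit}_L$ | none | $(0,h)\to I$ | none |
| $\mathrm{exit}_R$ | none | none | $(0,h)\to I$ |

Delete the states not reachable from $I$, and let each state choose uniformly among its available symbols. The entries for a given state have distinct symbols, so the model is unifilar. Every state, including $I$, can move to $I$ in one step, so the model is ergodic.

*Proof that $N(n|W_c)\ge N_Q(n)$.* Take two confusable inputs whose $H$-components are zero, and consider two noise runs that confuse them. The runs use the same $h$ at every step. They coincide until the first nonzero input difference $v$.

At that step, their common state emits two different symbols with the same $h$. This is possible only from $I$ with the tag $(\mathrm{both},v)$. So the runs move to $L_{\tau(q_0,v)}$ and $R$.

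From then on, the only tags available to both runs have the form $(\mathrm{both},v')$, where $v'$ must be the input difference. Hence the index of the $L$-state follows the automaton. Since $L_\top$ is absent, the inputs are not separated.

*Proof that $N(n|W_c)\le N_Q(n)$.* Take two inputs whose $G$-components are not separated, and write their difference at time $j$ as $(v_j,u_j)$. We construct two noise runs with this difference.

Until the first nonzero difference, both runs stay in $I$. Afterwards, if $u_j=0$, use the tag $(\mathrm{both},v_j)$. If $u_j\ne0$, choose $h$ with tag $(\mathrm{left},v_j)$ such that $h+u_j$ has tag $\mathrm{right}$. The two runs emit $(v_j,h)$ and $(0,h+u_j)$, and move to $L_\bot$ and $R$.

The index of the $L$-state is always either the current state of the automaton or $\bot$. So every required transition is available, and the inputs are confusable. Therefore projection to $G^n$ maps any zero-error code injectively to a pairwise separated set. ∎

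### C. Finite-length bounds and zero-error capacity

Combining the above lemmas, we obtain the following theorem.

**Theorem 1 (Direct and Converse Bounds).** *There is an algorithm that, given a Turing machine $T$ and an integer $\Delta\ge1$, outputs an integer $a>\Delta$ and an ergodic unifilar noise model $W_c$ on some $\mathbb F_2^m$, with a fixed initial state, such that the following hold.*

1. *If $T$ halts, there is $n_0\ge1$ such that $N(n|W_c)\ge2^{an_0\lfloor n/n_0\rfloor}$ for every $n$.*
2. *If $T$ does not halt, then $N(n|W_c)\le2^{(a-\Delta)n}$ for every $n$.*

*Proof.* Compute $\gamma$ from $T$. Put $\nu:=\lceil24(\Delta+2)/\gamma\rceil$ and $a:=2\nu$. Apply Lemma 9 to the automaton of Section IV. The two bounds are Lemmas 6 and 8. ∎

**Theorem 2 (Zero-Error Capacity).** *Let $b>0$ be any constant. No algorithm, given a finite abelian group and an ergodic unifilar noise model $W_c$ on it with a fixed initial state, always outputs a number within $b$ of $C_0(W_c)$.*

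*Proof.* Take $\Delta>2b$ in Theorem 1. Then $C_0(W_c)\ge a$ if $T$ halts, and $C_0(W_c)\le a-\Delta$ otherwise. Comparing the approximation with $a-\Delta/2$ would decide the halting problem. ∎

**Corollary 1 (Binary Noise).** *No algorithm computes, to a prescribed precision, the zero-error capacity of every irreducible unifilar noise model on $\mathbb F_2$ with a fixed initial state. Here periodic state chains are allowed.*

*Proof.* Emit each symbol of $\mathbb F_2^m$ in Theorem 1 one bit at a time. A new state consists of an old state and a proper prefix of an available symbol. The resulting model is irreducible and unifilar, with rational probabilities. Its codes of length $mn$ are exactly the codes of length $n$ for $W_c$. So its zero-error capacity is $C_0(W_c)/m$, and precision $1/(3m)$ would decide halting. ∎

### D. Large deviation bounds

Now fix an ergodic Markovian source $W_s$ with at least two states and any initial distribution. Let $H_0$ be the logarithm of the Perron–Frobenius eigenvalue of its zero-one transition matrix. Then $H_0$ is positive and computable. The number of source sequences of length $k$ with positive probability is $2^{kH_0+O(1)}$.

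**Theorem 3 (Joint Source-Channel Exponent).** *For this source, there is an algorithm that maps a Turing machine $T$ to a rational $r>0$ and an ergodic unifilar noise model $W_c$, with a fixed initial state, such that the following hold. Let $p_{\min}$ be the least positive probability in the descriptions of the source and the noise.*

1. *If $T$ halts, then $\mathrm P_{\mathrm j}(\lfloor rn\rfloor,n)=0$ for all large $n$. In particular, $E(r)=\infty$.*
2. *If $T$ does not halt, then $\mathrm P_{\mathrm j}(\lfloor rn\rfloor,n)\ge p_{\min}^{(1+r)n}$ for all large $n$, and*
$$
0<E(r)\le(1+r)\log\frac1{p_{\min}}.
$$

*Consequently, no algorithm computes $2^{-E(r)}$ from $(W_c,r)$ to a prescribed precision.*

*Proof.* Apply Theorem 1 with $\Delta=1$, and choose a rational $r$ with $a-1<rH_0<a$. Put $k:=\lfloor rn\rfloor$.

If $T$ halts, then for large $n$ all possible source sequences can be assigned distinct words of a zero-error code.

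If $T$ does not halt, then for large $n$ the possible source sequences outnumber $N(n|W_c)$. Under any encoder, two of them can produce a common output. The decoder errs on that output for at least one of them. This event has probability at least $p_{\min}^{k+n}$.

To see that $E(r)>0$, note that each state in Lemma 9 emits at most $2|H|$ symbols. With independent uniform codewords, a given wrong message is compatible with the output with probability at most $(2/|G|)^n$. The union bound gives $E(r)\ge\log|G|-1-a$. This is positive because $\log|G|=|\mathcal B|\ge2^{4\nu}$ and $a=2\nu$.

The last assertion follows because a positive rational lower bound on $p_{\min}^{1+r}$ is computable. ∎

The next corollary applies to any converse bound on the exponent that can be evaluated by a finite computation. It also applies to an unbounded search through a hierarchy of such bounds.

**Corollary 2.** *Fix the source as above. Consider an algorithm whose inputs are pairs $(W_c,r)$ in the class of Theorem 3 and which may run forever. Suppose that, whenever it stops, it outputs a finite upper bound on $E(r)$. Then it runs forever on some input with $E(r)<\infty$.*

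*Proof.* Otherwise, it would stop on the instance built from $T$ exactly when $T$ does not halt. Running it in parallel with $T$ would decide halting. ∎

**Remark 1.** The usual information measures of these channels are easy to compute. Since the noise is unifilar, $\sum_{z^n}P(z^n)^{1-\theta}$ is a row sum of the $n$-th power of an explicit nonnegative matrix, for every $\theta<1$. The single-shot Rényi bounds of [1] depend on the noise only through these sums, so they remain computable here. Theorem 3 shows that no computable refinement of their exponents is tight on all instances.

## VI. Role of the Assumptions

### A. The initial state

Only the decoder needs to know the initial state. The direct half of Lemma 9 uses only the fact that the two noise runs start from the same state. Hence Lemma 9, Theorem 1 and Theorem 2 also hold when the initial state is drawn from the stationary distribution and revealed to the decoder alone.

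Our construction does not work if that state is hidden from the decoder. Runs starting from $L_\bot$ and $R$ can then confuse any two inputs, so these particular channels have zero-error capacity 0. We make no claim about computability in that setting.

### B. The hidden state

In the additive model of [1], the noise itself is a Markov chain. Wherever two confusable codewords agree, the two noise runs are then in the same state. As a result, the zero-error problem reduces to that for graphs.

Consider an ergodic Markov chain on $\mathcal X$ with any initial distribution. Choose $\kappa\ge2$ such that any two states are joined by a path of exactly $\kappa-1$ steps. Define a graph on $\mathcal X^l$ as follows. Distinct words $x,x'$ are adjacent if there are paths $(z_0,\dots,z_{l+1})$ and $(z'_0,\dots,z'_{l+1})$ with the same endpoints such that $x_j+z_j=x'_j+z'_j$ for $1\le j\le l$. Let $\Theta_l$ be the Shannon capacity of this graph, measured in bits.

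**Proposition 3.** *For this noise,*
$$
\frac{\Theta_l}{l+1}\le C_0\le\frac{\Theta_l+\kappa\log|\mathcal X|}{l+\kappa}.
$$

*Proof.* For the lower bound, take an independent set in a strong power of the graph. Insert a zero between consecutive blocks and at both ends. Two confusing noise runs must agree at the inserted positions, so every pair of corresponding blocks would be equal or adjacent. Hence we obtain a zero-error code.

For the upper bound, divide a zero-error code of length $m(\kappa+l)$ into alternating gaps of length $\kappa$ and blocks of length $l$. Fixing the input on the gaps loses a factor of at most $|\mathcal X|^{m\kappa}$. If two remaining words were equal or adjacent in every block, common noise paths through the gaps would make them confusable. So at most $2^{m\Theta_l}$ words remain. ∎

The two bounds differ by at most $(\kappa/l)\log|\mathcal X|$. Therefore an extension of Theorem 2 to non-hidden Markovian noise would imply that the Shannon capacity of graphs is uncomputable.
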